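# Routing and Staffing when Strategic Servers Must Be Measured

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Gopalakrishnan, Doroudi, Ward, and Wierman, the servers of an $M/M/N$ queue with arrival rate $\lambda$ choose service rates above the floor $\lambda/N$, trading idle time against effort. Routing can reward speed, but the rate-based policies studied in this model presume that the rates are known exactly. We ask how accurately they must be measured. Our manager times $k$ jobs of each server and then fixes a routing rule that depends only on the list of idle servers.

We first consider regular rules, which include priority lists and weighted random routing. In a large system with bounded service rates, an equilibrium in which everyone is idle a small fraction $\varepsilon$ of the time needs $k\ge(2-o(1))(\sigma-1-\log\sigma)/\varepsilon^2$. Here $\sigma$ is the share of idleness left after compensating effort above the floor. A pass/fail policy attains this bound when $N\varepsilon\sigma\to\infty$. We then optimize staffing and routing jointly, over all pure equilibria, under linear staffing and waiting costs. As $k,\lambda\to\infty$, the optimal cost exceeds an explicit linear benchmark by $\Theta(\lambda\sqrt{\log k/k}+\sqrt\lambda)$, and we find the sharp constant when $k=o(\lambda\log\lambda)$. For regular and irregular rules alike, a symmetric equilibrium within $O(\sqrt\lambda)$ of the benchmark is possible if and only if $k=\Omega(\lambda\log\lambda)$.

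## 1. Introduction.

A manager who pays fixed wages can still reward her employees, because she decides who gets the next job and hence who rests. Gopalakrishnan, Doroudi, Ward, and Wierman [9] turned this observation into a game among the servers of an $M/M/N$ queue, and examined two kinds of routing.

Policies of the first kind use only the order in which servers became idle. They are all equivalent to Random routing, and they force the manager to staff order $\lambda$ servers beyond the offered load. Policies of the second kind use the service rates, and with two servers some of them outperform Random.

These two classes sit at opposite extremes. The first uses no measurement of speed, and the second needs a perfect one. A real manager has something in between, namely a finite record of service times. *The question of this paper is how long that record must be, and what a short record costs.*

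Without strategic behavior, very little data is needed. Atar and Shwartz [3] show that one observation from each of $N^{1/2+\eta}$ servers suffices for asymptotically optimal routing under square-root staffing. Strategic servers are a different matter. If each is idle a fraction $\varepsilon$ of the time, a relative slowdown of order $\varepsilon$ saves effort comparable to a server's entire idle time. The manager must therefore detect smaller and smaller slowdowns as the system becomes more efficient.

### 1.1. Contributions of this paper.

We keep the utilities and action sets of [9], including the constraint $\mu_i>\lambda/N$. All equilibria are exact pure Nash equilibria of the finite game.

*What routing achieves without measurement (Sections 2 and 3):* We introduce $k$-sample policies, which choose a routing rule after timing $k$ jobs of each server. We show that a fixed rule barely reacts to a small unilateral change of speed (Theorem 1). This holds for regular rules at any load, and for all rules at symmetric rates under square-root staffing. Incentives must therefore come from the sample.

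*How many samples an equilibrium needs (Section 4):* We prove the lower bound on $k\varepsilon^2$ stated in the abstract, and match it under a mild side condition (Theorem 3). The matching policy rewards servers whose sample total falls in a narrow band. Square-root staffing at a fixed rate $\mu$ with $\mu c'(\mu)<1$, where $c$ is the effort cost, needs order $N$ samples *per server*. We find the constant (Corollary 1).

*What limited measurement costs (Section 5):* Let $b$ solve $bc'(b)=1$. For regular policies with $k\to\infty$ and $k=o(\lambda\log\lambda)$, the optimal cost is that of staffing
$$\frac{\lambda}{b}\left(1+(\theta+o(1))\sqrt{\frac{\log k}{k}}\right)$$
servers, for an explicit $\theta\in(1/2,1]$ (Theorem 4). Asymmetric equilibria cannot improve on this. For linear effort cost, $\lambda/b$ is smaller than the optimal staffing of [9] by a factor $27/4$. The excess cost falls to order $\sqrt\lambda$ exactly when $k$ reaches order $\lambda\log\lambda$ (Corollary 2).

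### 1.2. Related work.

Square-root staffing is asymptotically optimal for nonstrategic servers [5], and [9] shows that it fails for strategic servers under idle-time-order-based routing. Later work adds payments [16], customer ownership [2], and finite buffers [17].

The closest work on routing is that of Gopalakrishnan [8], who compares pooled and dedicated queues under rate-based policies, and of Büke, dos Reis, and Platonov [6]. The latter analyze rate-weighted random routing in the many-server limit, and recover the square-root regime when servers' discomfort grows quickly enough as idleness vanishes. Both feed the true rates to the dispatcher. Our sampling model follows [3], where the rates are exogenous. We know of no earlier result on the amount of measurement needed in the strategic model.

Our problem is also one of moral hazard. Rewards based on likelihood ratios go back to Holmström [10], and competition for a fixed prize pool to Lazear and Rosen [11]. Frick, Iijima, and Ishii [7] and Liu, Wang, Ma, and Li [13] study how fast monetary contracts, including pass/fail ones, approach the first best as signals accumulate. Here the prize is idle time. The servers' own effort produces it, and it can be delivered only through a non-idling queue.

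We borrow three further ideas: the monotone coupling of attractive particle systems [12], the overflow formulas of Palm [14] and Takács [15], and the observation that high-priority servers are almost never idle [1, 3].

## 2. A model for routing on measured service rates.

Jobs arrive as a Poisson process of rate $\lambda$ to $N\ge2$ exponential servers with a common FIFO queue. No server idles while a job waits. Put $a=\lambda/N$. Server $i$ chooses once and for all a rate $\mu_i>a$, at effort cost $c(\mu_i)$. The function $c$ is convex and twice continuously differentiable on $(0,\infty)$, with $c'>0$.

**Definition 1.** A *routing rule* $R$ assigns to each nonempty list of idle servers, ordered by when they became idle, a distribution for the recipient of the next job. It is *regular* if this distribution $p(\cdot\mid S)$ depends only on the set $S$ of idle servers and
$$p(i\mid S)\ge p(i\mid S')\qquad\text{whenever } i\in S\subseteq S'.$$

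The term comes from choice theory [4]. Priority lists and routing in proportion to fixed positive weights are regular. We write $J_i(\boldsymbol\mu;R)$ for the steady state probability that server $i$ is idle under $R$.

**Definition 2.** A *$k$-sample policy* observes $k$ independent service times of each server, and selects a rule $R$ as a measurable, possibly randomized, function of all $Nk$ observations. The policy is *regular* if it always selects a regular rule.

The policy is announced in advance and may depend on $\lambda$, $N$, and $c$. The utility of server $i$ is
$$U_i(\boldsymbol\mu)=I_i(\boldsymbol\mu)-c(\mu_i),\qquad I_i(\boldsymbol\mu)=\mathbb E_{\boldsymbol\mu}\big[J_i(\boldsymbol\mu;R)\big].$$
This idealizes a system whose rule is redrawn at infrequent performance reviews. The rate-based policies of [9], run on estimated rates, are regular $k$-sample policies. So is Random, to which all idle-time-order-based policies are equivalent [9, Theorem 9].

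An *equilibrium* is a pure Nash equilibrium with action sets $(a,\infty)$. We call $\mu$ a *symmetric equilibrium* if $(\mu,\dots,\mu)$ is an equilibrium.

**Example 1 (Band policies).** Let $Y_i$ be the sum of the $k$ sampled service times of server $i$. She *passes* if $Y_i$ lies in a prescribed interval, the band. The manager lists first the servers who fail and then those who pass, each group in uniformly random order. Each job goes to the first idle server on the list.

Throughout, we write
$$\delta_i=1-\frac a{\mu_i},\qquad \Delta=\sum_j\mu_j-\lambda=\sum_j\mu_j\delta_j .$$
At a symmetric profile, the common value of the $\delta_i$ is denoted by $\varepsilon=1-\lambda/(N\mu)$.

## 3. The idle time of a tagged server.

A server who changes her rate changes both her sample and the behavior of the queue under any given rule. This section controls the second effect.

### 3.1. Preliminaries.

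Fix a rule, and consider the *loss system* in which jobs that find every server busy are discarded. Let $S$ be its stationary idle set, $L_i=\mathbb P(i\in S)$, and $B=\mathbb P(S=\emptyset)$.

**Lemma 1.** *Suppose that $\mu_j\ge a$ for all $j$ and $\Delta>0$. Under any rule,*
$$J_i=\omega L_i,\qquad \omega=\frac{\Delta}{\Delta+\lambda B}=\frac{\Delta}{\sum_j\mu_jL_j},\qquad \sum_j\mu_jJ_j=\Delta. \tag{1}$$
*The mean number of waiting jobs is $(1-\omega)(\lambda+\Delta)/\Delta$. If $N\ge4$, then $\mathbb E|S|\ge\sqrt N/12$.*

In particular, $\varepsilon$ is the average idle fraction at a symmetric profile.

### 3.2. A fixed rule is nearly blind.

Let
$$J_i^-=\min\{J_i(x,\boldsymbol\mu_{-i};R):\ |x-\mu_i|\le\mu_i-a\}.$$
This is the least idle time that server $i$ can receive by moving, in either direction, no farther than her distance from the floor.

**Theorem 1.** *(a) For each $M>1$ there is a constant $C$ such that, for every regular rule, every profile in $(a,Ma]^N$, and every $\delta\in(0,1/4]$,*
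$$\sum_{i:\,\delta_i\le\delta}(J_i-J_i^-)\le C\Big(\delta\log\frac1\delta+\frac1{\sqrt N}\Big)\sum_jJ_j .$$
*(b) For each $\beta>0$ there is a constant $C$ such that, for every rule and every symmetric profile with $N\varepsilon^2\le\beta^2$,*
$$\sum_i(J_i-J_i^-)\le CN^{-1/4}\sum_jJ_j .$$

Thus, near full utilization, a typical server who drops to the floor keeps almost all of her idle time. This is an approximate counterpart of the policy-space collapse of [9], for rules that may single out individual servers and need not have a product form.

### 3.3. Priority lists.

To construct exact equilibria we also need derivative bounds that are uniform in the size of the system.

**Theorem 2.** *Under a priority list, let $J_j(x)$ be the idle fraction of the server in position $j$ when she works at rate $x$ and all others work at rate $\mu$. Suppose that $1/(N-1)\le\varepsilon\le1/2$. For each $M>1$ there is a constant $C$, depending only on $M$, such that*
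$$\mu|J_j'(x)|+\mu^2|J_j''(x)|\le CJ_j(x),\qquad a\le x\le M\mu. \tag{2}$$
*Moreover, for $1\le r<\lambda/\mu$,*
$$\frac1r\sum_{j\le r}J_j(\mu)\le\frac1{\lambda/\mu-r}. \tag{3}$$

## 4. Routing to measured servers.

### 4.1. A necessary condition for a finite system.

A manager who rewards short samples steeply enough to deter slowdowns also tempts servers to speed up. Playing these two deviations against each other bounds $k$ from below.

**Proposition 1.** *Consider an equilibrium of any $k$-sample policy, and a nonempty set $A$ of servers with a common rate $\mu$. Let $\iota$ and $\iota^-$ be the averages over $i\in A$ of $I_i$ and $\mathbb E[J_i^-]$. Put $\delta=1-a/\mu$ and $\sigma=1-(c(\mu)-c(a))/\iota$. Then $\sigma>0$ and, for every $v\in(0,1]$,*
$$\frac{k\delta^2}{2}\Big(\frac1{1-\delta}+v\Big)\ \ge\ \log\frac1\sigma-\frac{c(\mu+\mu\delta v)-c(\mu)}{v\iota}-\Big(1+\frac1v\Big)\log\frac{\iota}{\iota^-}. \tag{4}$$

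Theorem 1 controls the last term.

### 4.2. The sample size of a symmetric equilibrium.

At a symmetric profile, with $A$ the set of all servers,
$$\sigma=1-\frac{c(\mu)-c(a)}{\varepsilon}.$$
This is the share of idle time that a server keeps as surplus after compensation for her effort above the floor. For $0<\sigma\le 1$ define
$$\psi(\sigma)=\sigma-1-\log\sigma=\sum_{n\ge2}\frac{(1-\sigma)^n}{n}.$$

**Theorem 3.** *Consider a sequence of systems in which $N\to\infty$, $0<\varepsilon\to0$, and $\mu$ stays in a compact set $\mathcal K\subset(0,\infty)$.*

*(i) Suppose that $\mu$ is a symmetric equilibrium of a $k$-sample policy, and that either the policies are regular or $N\varepsilon^2$ is bounded. Then $\sigma>0$ and*
$$k\varepsilon^2\ge(2-o(1))\,\psi(\sigma).$$

*(ii) For each $\xi>0$ there is a constant $K=K(\xi,\mathcal K,c)$ with the following property. If $N\varepsilon\sigma\ge K$ and*
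$$k\varepsilon^2\ge(2+\xi)\,\psi(\sigma)$$
*along the sequence, then eventually $\mu$ is a symmetric equilibrium of some band policy.*

Here is the intuition for $\psi$. Moving to rate $\mu(1+\varepsilon u)$ costs about $\varepsilon gu$ in effort, where $g=1-\sigma$. Suppose idleness is awarded on a narrow band, positioned to satisfy the first order condition. The move then multiplies expected idleness by about $\exp(gu-k\varepsilon^2u^2/2)$, and this factor must stay below $1+gu$. The constraint is tightest at the floor $u=-1$, where it reads $k\varepsilon^2\ge2\psi(\sigma)$. The proof of Proposition 1 shows that spreading the reward more widely cannot help.

**Corollary 1.** *Fix $\beta>0$ and $\mu$ with $\mu c'(\mu)<1$, and staff $N=\lambda/\mu+\beta\sqrt{\lambda/\mu}+o(\sqrt\lambda)$ servers. The least $k$ for which some $k$-sample policy has $\mu$ as a symmetric equilibrium is*
$$(2+o(1))\,\frac{N}{\beta^2}\left(\log\frac1{1-\mu c'(\mu)}-\mu c'(\mu)\right).$$

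## 5. Staffing measured servers.

### 5.1. Preliminaries.

As in [5, 9], the manager pays $c_SN+w\lambda\overline W$, where $c_S,w>0$. Here $\overline W$ is the mean steady state wait, averaged over the sample. Let $\mathcal C_k(\lambda)$ be the infimum of this cost over all $N$, all regular $k$-sample policies, and all their equilibria, symmetric or not.

Let $b$ be the unique solution of $bc'(b)=1$, and put
$$\chi=b^2c''(b),\qquad \theta=\frac{2+\chi}{2+2\chi}.$$

**Proposition 2.** *Every equilibrium of every $k$-sample policy satisfies $0<\Delta/N\le 1/c'(a)-a$. In particular, $N>\lambda/b$.*

So $c_S\lambda/b$ is a benchmark that no amount of measurement can beat.

### 5.2. An asymptotically optimal policy.

**Theorem 4.** *Let $\lambda\to\infty$ and $k=k(\lambda)\to\infty$. Then*
$$\mathcal C_k(\lambda)-\frac{c_S\lambda}{b}=\Theta\left(\lambda\sqrt{\frac{\log k}{k}}+\sqrt\lambda\right).$$
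*If in addition $k=o(\lambda\log\lambda)$, then*
$$\mathcal C_k(\lambda)=\frac{c_S\lambda}{b}\left(1+(\theta+o(1))\sqrt{\frac{\log k}{k}}\right).$$
*Both upper bounds are attained by symmetric equilibria of band policies.*

To approach the benchmark, the manager must make both $\varepsilon$ and $\sigma$ small. By Theorem 3, reducing $\sigma$ is only logarithmically expensive. She therefore drives it down to $k^{-1/2+o(1)}$, which requires $k\varepsilon^2\approx\log k$.

At the square-root scale, regularity can be dropped.

**Corollary 2.** *Cost $c_S\lambda/b+O(\sqrt\lambda)$ is attainable at symmetric equilibria of $k$-sample policies, regular or not, if and only if $\liminf_{\lambda\to\infty}k/(\lambda\log\lambda)>0$.*

### 5.3. Contrasting staffing with and without measurement.

For $c(\mu)=\mu^p$ we have $b=p^{-1/p}$ and $\theta=(p+1)/(2p)$. The table gives asymptotically optimal numbers of servers per unit of arrival rate. Its first row is computed from [9, Theorem 8 and Lemma 3].

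| | $c(\mu)=\mu$ | $c(\mu)=\mu^2$ | $c(\mu)=\mu^3$ |
|---|---|---|---|
| Idle-time-order-based routing | 6.75 | 4.35 | 3.32 |
| Band policies as $k\to\infty$, equal to $1/b$ | 1 | 1.41 | 1.44 |
| Constant $\theta$ in Theorem 4 | 1 | 3/4 | 2/3 |

## 6. Concluding remarks.

Measurement substitutes for staff, but slowly. With $k$ timed jobs per server, the optimal relative overstaffing decays like $\sqrt{\log k/k}$ until it meets the square-root scale at $k\asymp\lambda\log\lambda$.

Three limits of these results deserve mention. First, we construct a good equilibrium and do not show that it is the only one. Second, our constructions rely on the floor $\lambda/N$ of [9]. If servers could slow down arbitrarily, our lower bounds would still apply to equilibria with rates above $\lambda/N$, but a symmetric equilibrium would also need $\varepsilon\ge c(\mu)-c(0+)$. Third, the rule is fixed once the sample has been drawn. A dispatcher who keeps updating a sliding window of service times lies outside our class, and it would be interesting to know whether she can do better.

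---

# Technical Appendix

The letter $C$ denotes constants that may change from line to line.

## PROOFS FROM SECTION 3

### Proof of Lemma 1.

The queue, watched only while no job waits, is the loss system. Hence $J_i=\omega L_i$, where $\omega$ is the probability that no job waits. For $m\ge1$, exactly $m$ jobs wait with probability $\omega B(\lambda/(\lambda+\Delta))^m$. Summing gives $1-\omega=\omega B\lambda/\Delta$ and the mean queue length.

Flow conservation in the loss system gives $\sum_j\mu_j(1-L_j)=\lambda(1-B)$, that is, $\sum_j\mu_jL_j=\Delta+\lambda B$. This proves (1).

Let $\pi_n=\mathbb P(|S|=n)$. Balancing the flow between levels $n$ and $n+1$ gives $\pi_{n+1}\ge(1-n/N)\pi_n$. Put $r=\lfloor\sqrt N/2\rfloor\ge\sqrt N/4$. For $n<r$ we get $\pi_{n+r}\ge(1-2r^2/N)\pi_n\ge\pi_n/2$. Hence $\mathbb P(|S|\ge r)\ge1/3$. ∎

### Proof of Theorem 1.

Realize the loss system with independent Poisson clocks. Clock $j$ has rate $\mu_j$, and each ring makes server $j$ idle if she is busy. Slowing server $i$ amounts to deleting her rings independently at random. Speeding her up amounts to adding rings.

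**Proof of (a).** Two copies with idle sets $S\subseteq S'$ can be routed so as to preserve the inclusion. At an arrival, draw $j$ from $p(\cdot\mid S')$ and remove it from $S'$. If $j\in S$, remove it from $S$ too. Otherwise, if $S\neq\emptyset$, remove $l\in S$ with probability proportional to $p(l\mid S)-p(l\mid S')\ge0$. This has the right marginals and never increases $|S'\setminus S|$.

Consequently every $L_j$ is nondecreasing, and $B$ is nonincreasing, in every rate. By (1), $J_i$ is nondecreasing in $\mu_i$, so $J_i^-$ is attained at $x=a$. Let $L_i^-$ be the corresponding value of $L_i$. This slowdown lowers $\Delta$ by $\mu_i\delta_i$ and does not raise $\sum_j\mu_jL_j$. So (1) gives
$$J_i^-\ge\Big(1-\frac{\mu_i\delta_i}\Delta\Big)\omega L_i^-\ge\omega L_i^--\omega\frac{\mu_i\delta_i}{\Delta}. \tag{5}$$

Let $T=a^{-1}\log(1/\delta)$. At the original rates, couple a stationary copy $S_t$ with a copy $S_t^0\subseteq S_t$ started from $\emptyset$. Each member of $S_t\setminus S_t^0$ rings at rate at least $a$, and each such ring shrinks the difference. Therefore
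$$\mathbb E|S_T\setminus S_T^0|\le e^{-aT}\,\mathbb E|S|=\delta\,\mathbb E|S|. \tag{6}$$

Fix $i$ with $\delta_i\le\delta$, and let $n_i$ count her rings in $[0,T]$. By monotonicity, $L_i^-$ is at least the probability that she is idle at time $T$ in the slowed system started from $\emptyset$. That system can follow $S^0$ until the first deleted ring, and each ring is deleted with probability $\delta_i$. Hence
$$L_i^-\ge L_i-\mathbb P(i\in S_T\setminus S_T^0)-\delta_i\,\mathbb E[n_i;\,i\in S_T].$$

We have $\mathbb E e^{n_i}\le e^{2\mu_iT}\le\delta_i^{-2M}$. With $m=(2M+1)\log(1/\delta_i)$, it follows that
$$\mathbb E[n_i;\,i\in S_T]\le mL_i+\mathbb Ee^{n_i-m}\le mL_i+\delta_i .$$
Combining this with (5), and using $\delta_i\log(1/\delta_i)\le\delta\log(1/\delta)$,
$$J_i-J_i^-\le\omega\frac{\mu_i\delta_i}\Delta+\omega\,\mathbb P(i\in S_T\setminus S_T^0)+(2M+1)\,\delta\log\frac1\delta\;J_i+\delta\,\delta_i .$$

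Now sum over $i$, and recall that $\sum_jJ_j=\omega\,\mathbb E|S|$. The first terms total at most $\omega\le12N^{-1/2}\sum_jJ_j$ by Lemma 1 (the claim is trivial for $N<4$). The second terms total at most $\delta\sum_jJ_j$ by (6). For the last terms, (1) gives $\sum_i\delta_i\le\Delta/a\le M\sum_jJ_j$. This proves (a).

**Proof of (b).** We may assume that $N$ is large. Implied constants depend only on $\beta$. An argument $x$ indicates that server $i$ works at rate $x$, where $|x-\mu|\le\varepsilon\mu$. By (1),
$$J_i(x)=\frac{L_i(x)/B(x)}{1/B(x)+\lambda/\Delta(x)}. \tag{7}$$

*The denominator.* Level balance gives $\lambda\pi_{n+1}(x)\le(N+1-n)\mu\,\pi_n(x)$, whereas $\lambda\pi_{n+1}=(N-n)\mu\,\pi_n$. Multiplying out and summing yields
$$\frac1{B(x)}\le1+\frac{(N+1)\mu}{\lambda B}.$$
Also $\Delta(x)\ge(1-1/N)\Delta$ and $\lambda/\Delta=(1-\varepsilon)/\varepsilon$. So the denominator of (7) is at most $1+O(N^{-1/2})$ times its value at $x=\mu$.

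*The numerator.* Let $\mathbb P_j$ start the loss system with only server $j$ idle, and let $\tau$ be the hitting time of $\emptyset$. Decomposing into excursions from $\emptyset$ gives, at any rates,
$$\frac{L_i}{B}=\sum_j\mu_j\int_0^\infty\mathbb P_j(i\in S_t,\ \tau>t)\,dt. \tag{8}$$

Put $T=N^{1/4}/\mu$ and $m=2\mu T+\log N$. Consider a path of the symmetric system of duration at most $T$ that contains at most $m$ rings of clock $i$. The perturbed system follows it with conditional probability at least $1-\varepsilon m=1-O(N^{-1/4})$. The prefactors $\mu_j$ in (8) shrink by at most a factor $1-\varepsilon$.

In the stationary symmetric system, let $Z$ be the time since the last visit to $\emptyset$. Clock $i$ rings more than $m$ times in $[-T,0]$ with probability at most $e^{2\mu T-m}=1/N$. Applying the excursion decomposition to both systems, we obtain
$$\frac{L_i(x)}{B(x)}\ge\frac{1-O(N^{-1/4})}{B}\Big(\mathbb P(i\in S_0,\ Z\le T)-\frac1N\Big)^+.$$
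Substituting in (7) and summing over $i$,
$$\sum_iJ_i^-\ge\big(1-O(N^{-1/4})\big)\,\omega\,\Big(\mathbb E|S|-1-\mathbb E\big[|S_0|;\,Z>T\big]\Big). \tag{9}$$

*Long excursions.* At symmetric rates, $|S_t|$ is a birth–death chain, whatever the rule. By reversibility, $(|S_0|,Z)$ has the law of $(|S_0|,\tau)$. The mean passage time from level $n$ to level $n-1$ is $\sum_{l\ge n}\pi_l/(\lambda\pi_n)$. This is at most $1/(\lambda B)$, because $\pi_{l+1}/\pi_l$ decreases in $l$. Furthermore,
$$\frac{\pi_n}B=\prod_{l<n}\frac{1-l/N}{1-\varepsilon}\le\exp\Big(2\varepsilon n-\frac{n(n-1)}{2N}\Big).$$
Markov's inequality now gives
$$\mathbb E\big[|S_0|;\,Z>T\big]\le\frac1{\lambda T}\sum_nn^2\frac{\pi_n}{B}=\frac{O(N^{3/2})}{\lambda T}=O(N^{1/4}).$$
Since $\mathbb E|S|\ge\sqrt N/12$, the claim follows from (9). ∎

### Proof of Theorem 2.

Choose the time unit so that $\mu=1$. Then $\lambda\ge N/2$ and $x\ge1/2$. Call a positive function $f$ on $[a,M]$ *tame* if $|f'|+|f''|\le Cf$, with $C$ depending only on $M$. Positive linear combinations preserve this property with the same constant. Reciprocals and products of two factors preserve it with a larger one.

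We use two classical facts about a renewal stream whose interarrival time has Laplace transform $\varphi$.

- (Palm [14]) If the stream is offered to one exponential server of rate $x$ with no waiting room, a fraction $\varphi(x)$ overflows. The overflow is a renewal stream whose transform $\tilde\varphi$ satisfies $(1-\tilde\varphi(s))/\tilde\varphi(s)=(1-\varphi(s))/\varphi(s+x)$.
- (Takács [15]) If it is offered to $n$ exponential servers of rate 1 with no waiting room, the fraction lost is $\big[\sum_{l=0}^n\binom nl\prod_{i=1}^l(1-\varphi(i))/\varphi(i)\big]^{-1}$.

In our loss system, the jobs that find the first $j-1$ servers busy form a renewal stream that does not depend on $x$. Let $T$ be its interarrival time and $\varphi$ its transform. Since arrivals are Poisson, $B(x)$ is the overall fraction lost. The two facts give
$$\frac1{B(x)}=\sum_{l=0}^{N-j}w_l\prod_{i=0}^{l}\frac1{\varphi(x+i)}, \tag{10}$$
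with weights $w_l>0$ that do not depend on $x$.

After an overflow, the next event may be another arrival. Hence $\varphi(s)\ge\lambda/(\lambda+j-1+s)\ge1/(M+3)$ for $s\le M+N-j$. Also, for $r=1,2$,
$$\sum_{i\ge0}|\varphi^{(r)}(x+i)|=\mathbb E\,\frac{T^re^{-xT}}{1-e^{-T}}\le\sup_{t>0}\frac{t^re^{-t/2}}{1-e^{-t}}<\infty .$$
So the logarithm of each product in (10) has first and second derivatives bounded in terms of $M$ alone. Therefore $1/B$ and $B$ are tame.

Flow conservation at the tagged server gives
$$L_j(x)=1-\frac{1-\varphi(x)}{x\,\mathbb ET}=\int_0^\infty(1-e^{-xt})\,\frac{\mathbb P(T>t)}{\mathbb ET}\,dt .$$
This is tame because $ye^{-y}\le1-e^{-y}$ and $y^2e^{-y}\le2(1-e^{-y})$ for $y\ge0$. Finally, $\Delta(x)\ge(N-1)\varepsilon\ge1$ has slope 1, so it is tame. Hence $J_j=L_j/(1+\lambda B/\Delta)$ is tame, which is (2).

At symmetric rates, the first $r$ servers of the loss system form an Erlang loss system. The probabilities of successive values of its idle count have ratios at most $r/\lambda$. So this count is dominated by a geometric variable of mean $r/(\lambda-r)$. Since $J_j\le L_j$, (3) follows. ∎

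## PROOFS FROM SECTION 4

### Proof of Proposition 1.

For $u\in[-1,1]$, suppose that server $i\in A$ deviates to $x=\mu(1+\delta u)$. The likelihood ratio of her sample is $(1+\delta u)^ke^{-\delta u\mu Y_i}$. The equilibrium condition, which extends to $x=a$ by continuity, gives
$$\mathbb E\big[J_i^-\,(1+\delta u)^ke^{-\delta u\mu Y_i}\big]\le I_i(x,\boldsymbol\mu_{-i})\le I_i+c(x)-c(\mu).$$

Average over $i\in A$, and apply Jensen's inequality with the positive weights $J_i^-/\iota^-$. Let $y$ be the weighted mean of $\mu Y_i$, which is finite and does not depend on $u$. Then
$$\frac{\iota^-}{\iota}(1+\delta u)^ke^{-\delta uy}\le1+\frac{c(x)-c(\mu)}{\iota}.$$
At $u=-1$ the right side is $\sigma$, so $\sigma>0$. Taking logarithms at $u=-1$ and at $u=v$,
$$k\log(1-\delta)+\delta y\le\log\sigma+\log\frac\iota{\iota^-},$$
$$k\log(1+\delta v)-\delta vy\le\frac{c(\mu+\mu\delta v)-c(\mu)}\iota+\log\frac\iota{\iota^-}.$$

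Add $1/v$ times the second inequality to the first, which eliminates $y$. Then (4) follows from
$$-\log(1-\delta)-\frac1v\log(1+\delta v)\le\frac{\delta^2}2\Big(\frac1{1-\delta}+v\Big).\qquad∎$$

### Proof of Theorem 3.

Put $g=\mu c'(\mu)$. By convexity, $g\ge1-\sigma\ge\mu c'(a)$, and by smoothness $g=1-\sigma+O(\varepsilon)$. So eventually $1-\sigma\ge g_0$ for some $g_0=g_0(\mathcal K,c)>0$. Whenever $\sigma>0$, this gives
$$\psi(\sigma)\ge(1-\sigma)^2/2\ge g_0^2/2. \tag{11}$$

**Proof of (i).** Apply Proposition 1 to the set of all servers, so that $\delta=\iota=\varepsilon$. The bounds of Theorem 1 are uniform in the rule. Taking expectations in them gives $\log(\iota/\iota^-)\le\zeta$ for some positive $\zeta\to0$. With $v=\sqrt\zeta$, (4) becomes
$$(1+o(1))\frac{k\varepsilon^2}2\ge\log\frac1\sigma-(1-\sigma)-o(1)=\psi(\sigma)-o(1).$$
The claim follows from (11).

**Proof of (ii).** Choose the time unit so that $\mu=1$. The rescaled cost functions obey uniform bounds because $\mathcal K$ is compact. Let $M=1+1/g_0$. We fix a small $\eta\in(0,1/10)$ depending on $\xi,\mathcal K,c$, then a large $K\ge2$ depending on $\eta$, and then go far enough along the sequence. Constants $C$ and $O(\cdot)$ do not depend on $\eta$ or $K$.

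Let $I(x)$ be the idle time of a server who alone deviates to rate $x$. Band policies are symmetric, so $I(1)=\varepsilon$. We must show that
$$I(1+\varepsilon u)\le\varepsilon H(u)\quad\text{for all }u>-1,\qquad H(u)=1+\frac{c(1+\varepsilon u)-c(1)}\varepsilon . \tag{12}$$
The function $H$ is convex, with $H(-1)=\sigma$, $H(0)=1$, $H'(0)=g$, and $H''=O(\varepsilon)$ on $[-1,0]$.

*Step 1: Candidate bands.* Put $h=\sqrt{\eta k}$, and consider the bands $[t-h,t+h]$ with
$$|t-(k-g/\varepsilon)|\le2h. \tag{13}$$
By (11), $k\varepsilon^2\ge(1-\sigma)^2$. Hence $k\to\infty$ and $g/\varepsilon\le(1+o(1))\sqrt k$. At rate 1, the sample total $Y$ has mean and variance $k$. Each candidate band is thus $2\sqrt\eta$ standard deviations wide and lies within three standard deviations of the mean.

Let $P(x)$ be the probability of passing at rate $x$, and let $p=P(1)$. By the central limit theorem, $p\ge p_0(\eta)>0$ for all these bands.

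Let $F(x)$ and $G(x)$ be the deviator's expected idle time given that she fails and passes, respectively. With $D=G-F$,
$$I=F+PD.$$
Both $F$ and $G$ are mixtures of the functions $J_j$ of Theorem 2, with weights that do not depend on $x$ and are continuous in $t$. So both satisfy (2), and are at most $C$ times their value at 1 throughout $[a,M]$.

*Step 2: Failing yields little idleness.* Let $Q\sim\mathrm{Bin}(N-1,p)$ count the other servers who pass. A server who fails is placed uniformly among the first $N-Q$ positions. If $Q\ge Np/2$, then (3) bounds her expected idle time by $1/(Q-N\varepsilon)\le4/(Np)$. By Chebyshev's inequality, $\mathbb P(Q<Np/2)\le16/(Np)$. Hence, for $K$ large,
$$f:=\frac{F(1)}\varepsilon\le\frac{20}{N\varepsilon p_0}\le\eta\sigma .$$

Since $I(1)=\varepsilon$, we have $D(1)=(1-f)\varepsilon/p$ and $F(1)+G(1)\le3D(1)$. Therefore $|D'|+|D''|\le CD(1)$ on $[a,M]$. By Taylor's theorem, on this interval,
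$$D(1+\varepsilon u)\le D(1)\exp(\gamma u+C\varepsilon^2u^2),\qquad \gamma:=\varepsilon D'(1)/D(1)=O(\varepsilon).$$
So, for $-1\le u\le\eta/\varepsilon$, (12) follows from
$$\frac{P(1+\varepsilon u)}p\exp(\gamma u+C\varepsilon^2u^2)\le\tilde H(u):=\frac{H(u)-F(1+\varepsilon u)/\varepsilon}{1-f}. \tag{14}$$

*Step 3: The right side of (14).* We have $\tilde H(0)=1$. Put $\tilde\sigma=\tilde H(-1)$ and $\tilde g=\tilde H'(0)$. The function $u\mapsto F(1+\varepsilon u)/\varepsilon$ has first derivative $O(f\varepsilon)$ and second derivative $O(f\varepsilon^2)$. It follows that
$$(1-2\eta)\sigma\le\tilde\sigma\le\sigma,\qquad \tilde g=g+O(\eta),\qquad \tilde g=1-\tilde\sigma+O(\varepsilon).$$
In particular, $\psi(\tilde\sigma)\le\psi(\sigma)+3\eta$. We claim that
$$\log\tilde H(u)\ge\tilde gu-(\psi(\tilde\sigma)+C\varepsilon)u^2,\qquad-1\le u\le\eta/\varepsilon. \tag{15}$$

For $u\in[-1,0]$, let $q(u)=1+(1-\tilde\sigma)u$. The power series of the logarithm gives
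$$\log q(u)\ge(1-\tilde\sigma)u-\psi(\tilde\sigma)u^2.$$
The difference $E=\tilde H-q$ vanishes at $-1$ and $0$, and $E''=O(\varepsilon)$. Hence $|E(u)|\le C\varepsilon|u|(1+u)\le C\varepsilon|u|\,q(u)$. Since $|1-q(u)|\le|u|$,
$$\frac Eq=E+\frac Eq(1-q)=E'(0)u+O(\varepsilon u^2).$$
Thus $\log\tilde H=\log q+E'(0)u+O(\varepsilon u^2)$. As $E'(0)=\tilde g-(1-\tilde\sigma)$, this gives (15) on $[-1,0]$.

For $u\in[0,\eta/\varepsilon]$, the convexity of $H$ gives
$$\tilde H(u)\ge1+\tilde gu-C\varepsilon^2u^2\ge(1+\tilde gu)(1-C\varepsilon^2u^2),$$
and $C\varepsilon^2u^2\le1/2$ when $\eta$ is small. So $\log\tilde H(u)\ge\tilde gu-(\tilde g^2/2+C\varepsilon^2)u^2$. Since $\tilde g^2/2\le\psi(\tilde\sigma)+C\varepsilon$, (15) follows.

*Step 4: Positioning the band.* The probability $P(x)$ is proportional to $x^k\int_{t-h}^{t+h}s^{k-1}e^{-xs}\,ds$. Therefore
$$(\log P)'(1)=k-\mathbb E[Y\mid\text{pass}],$$
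and, for $x\le1+\eta$,
$$(\log P)''(x)=-\frac k{x^2}+\mathrm{Var}_x(Y\mid\text{pass})\le-\frac k{x^2}+h^2\le-(1-3\eta)k. \tag{16}$$

We choose $t$ so that
$$\varepsilon(\log P)'(1)=\tilde g-\gamma. \tag{17}$$
At the smallest $t$ allowed by (13), the left side is at least $g+\varepsilon h$. At the largest, it is at most $g-\varepsilon h$. For every allowed $t$, the right side is within $C(\eta+\varepsilon)$ of $g$. This distance is less than $g_0\sqrt\eta\le\varepsilon h$ when $\eta$ is small. Both sides are continuous in $t$, so (17) has a solution.

*Step 5: No deviation is profitable.* By (16) and (17), the logarithm of the left side of (14) is at most
$$\tilde gu-\big((1-3\eta)k\varepsilon^2/2-C\varepsilon^2\big)u^2 .$$
In view of (15), inequality (14) holds on $[-1,\eta/\varepsilon]$ as soon as
$$(1-3\eta)(1+\xi/2)\,\psi(\sigma)\ge\psi(\sigma)+3\eta+C\varepsilon .$$
By (11), this is eventually true when $\eta$ is small.

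Finally, a deviation to $x\ge1+\eta$ costs at least $g_0(x-1)$ in extra effort. If $x\le M$, it yields idle time at most $C\varepsilon/p_0$, which is eventually less than $g_0\eta$. If $x>M$, the extra effort exceeds 1. So (12) holds for all $u>-1$. ∎

### Proof of Corollary 1.

Here $N\varepsilon^2\to\beta^2$, $\sigma\to1-\mu c'(\mu)\in(0,1)$, and $N\varepsilon\sigma\to\infty$. Both parts of Theorem 3 apply, the second for every $\xi>0$. ∎

## PROOFS FROM SECTION 5

### Proof of Proposition 2.

Letting a deviation tend to the floor gives
$$I_i\ge c(\mu_i)-c(a)\ge c'(a)(\mu_i-a). \tag{18}$$
By (1) and the Cauchy–Schwarz inequality,
$$\Delta=\sum_i\mu_iI_i\ge c'(a)\sum_i\mu_i(\mu_i-a)\ge c'(a)\big(a\Delta+\Delta^2/N\big).$$
Dividing by $c'(a)\Delta>0$ proves the inequality. It implies $ac'(a)<1$, that is, $a<b$. ∎

### Proof of Theorem 4.

Write $d=\sqrt{\log k/k}$ and $\ell=1-a/b$, so that $N-\lambda/b=N\ell\ge\ell\lambda/b$ whenever $\ell\ge0$. With $\mu=a/(1-\delta)$, define
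$$\Gamma(\delta)=\frac{c(\mu)-c(a)}\delta=\mu\int_0^1c'\big(a+s(\mu-a)\big)\,ds .$$
This function increases in $\delta$. Expanding $c'$ at $b$ gives, as $\ell,\delta\to0$,
$$\Gamma(\delta)=1+(1+\chi)(\theta\delta-\ell)+o(\ell+\delta). \tag{19}$$

*Step 1: The upper bound.* Fix $\xi\in(0,1)$ and a large constant $\beta$. Set
$$\varepsilon=(1+\xi)d+\frac\beta{\sqrt\lambda},\qquad N=\Big\lceil\frac\lambda b\big(1+(\theta+\xi)\varepsilon\big)\Big\rceil,\qquad\mu=\frac a{1-\varepsilon}.$$
Then $\mu\to b$ and $\ell=(\theta+\xi+o(1))\varepsilon$. By (19),
$$\sigma=1-\Gamma(\varepsilon)=\big((1+\chi)\xi+o(1)\big)\varepsilon .$$

Hence $N\varepsilon\sigma\ge(1-o(1))\xi\beta^2/b$, which exceeds the constant $K$ of Theorem 3 if $\beta$ is large. Moreover, $\psi(\sigma)\le\log(1/\sigma)\le(\frac12+o(1))\log k$, while $k\varepsilon^2\ge(1+\xi)^2\log k$. By Theorem 3(ii), $\mu$ is eventually a symmetric equilibrium of a band policy.

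By Lemma 1 and Little's law, $\lambda\overline W\le(\lambda+\Delta)/\Delta=1/\varepsilon\le\sqrt\lambda/\beta$. The cost is therefore at most
$$\frac{c_S\lambda}b\big(1+(\theta+\xi)(1+\xi)d\big)+O_\xi(\sqrt\lambda). \tag{20}$$

*Step 2: Every sequence of equilibria of regular policies has $\ell\ge(\theta-o(1))d$.* Suppose instead that $\ell\le(1-2\xi)\theta d$ along a subsequence, for some $\xi\in(0,1/2)$. By Proposition 2, $\ell>0$. So $a\to b$ and $N\to\infty$. By (18), eventually $\mu_i\le a+1/c'(a)\le3a$ for all $i$.

Let $\sigma_i>0$ be the quantity $\sigma$ of Proposition 1 for $A=\{i\}$. Then $\delta_i\Gamma(\delta_i)=(1-\sigma_i)I_i$. Since $\Gamma(\delta_i)\ge\Gamma(0)$, (19) provides a constant $C_1$ such that
$$\delta_i\le(1-\sigma_i)(1+C_1d)\,I_i\qquad\text{for all }i. \tag{21}$$

Put $\delta=(1-\xi)d$ and
$$\mathcal E=\{i:\ \delta_i\le\delta,\ \ \sigma_i\le(C_1+1)d\}.$$
If $\delta_i>\delta$, then (19) and $(1+\chi)\theta\ge1$ give $\Gamma(\delta_i)\ge\Gamma(\delta)\ge1+\xi d-o(d)$. If $\sigma_i>(C_1+1)d$, then (21) gives $\delta_i\le(1-d)I_i$. Thus, eventually,
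$$I_i-\delta_i\ge\tfrac12\xi d\,I_i\quad(i\notin\mathcal E),\qquad I_i-\delta_i\ge-C_1d\,I_i\quad(i\in\mathcal E). \tag{22}$$

We claim that eventually $\mathbb E[J_i^-]\le I_i/2$ for all $i\in\mathcal E$. If some $i\in\mathcal E$ violates this, apply (4) with $A=\{i\}$ and $v=\xi$. The last term of (4) is then bounded. The middle term is at most $C\delta_i/I_i$, which is bounded by (21). So
$$(1-\xi)^2(1+\xi+o(1))\frac{\log k}2\ \ge\ \log\frac1d-O(1)=(1-o(1))\frac{\log k}2 .$$
This is impossible, since $(1-\xi)^2(1+\xi)<1$.

Taking expectations in Theorem 1(a) now gives
$$\sum_{i\in\mathcal E}I_i\le2\sum_{i:\,\delta_i\le\delta}\big(I_i-\mathbb E[J_i^-]\big)=o\Big(\sum_jI_j\Big).$$
Both $\sum_i\mu_iI_i$ and $\sum_i\mu_i\delta_i$ equal $\Delta$. So by (22), eventually,
$$0=\sum_i\mu_i(I_i-\delta_i)\ge\tfrac12\xi ad\sum_{i\notin\mathcal E}I_i-3C_1ad\sum_{i\in\mathcal E}I_i>0,$$
a contradiction. Consequently
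$$\mathcal C_k(\lambda)\ge\frac{c_S\lambda}b\big(1+(\theta-o(1))d\big). \tag{23}$$

*Step 3: The excess cost is $\Omega(\sqrt\lambda)$.* Suppose that a sequence of equilibria has excess cost $o(\sqrt\lambda)$. Then $N\ell=o(\sqrt\lambda)$ and $a\to b$. Proposition 2 gives $\Delta=O(N\ell)=o(\sqrt\lambda)$. By Lemma 1, $\omega\le12\Delta/(a\sqrt N)\to0$, uniformly over rules. Hence eventually $\lambda\overline W\ge\lambda/(2\Delta)$. This is of larger order than $\sqrt\lambda$, a contradiction.

Step 3, (20), and (23) prove the first claim. If $k=o(\lambda\log\lambda)$, then $\lambda d^2\to\infty$, so the last term of (20) is $o(\lambda d)$. Letting $\xi\to0$ proves the second claim. ∎

### Proof of Corollary 2.

If $k=\Omega(\lambda\log\lambda)$, then $d=O(\lambda^{-1/2})$, and (20) gives the required cost.

Conversely, suppose that symmetric equilibria have cost $c_S\lambda/b+O(\sqrt\lambda)$. Then $0<\ell=O(\lambda^{-1/2})$. Proposition 2 gives $\mu-a=\Delta/N=O(\ell)$. Hence $\mu\to b$ and $\varepsilon=O(\lambda^{-1/2})$, so $N\varepsilon^2$ is bounded. By (19), $\sigma=1-\Gamma(\varepsilon)=O(\lambda^{-1/2})$. Theorem 3(i) applies without regularity and yields
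$$k\ge(2-o(1))\frac{\psi(\sigma)}{\varepsilon^2}=\Omega(\lambda\log\lambda).\qquad∎$$
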